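\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{test}{Test}

\newcommand{\FF}{\mathrm{ff}}
\newcommand{\PM}{\mathrm{pm}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\divh}{\operatorname{div}_h}

\title{Pressure accuracy of the MAC scheme\\ for coupled Stokes--Darcy problems\\[1ex]
\large Sharp error analysis and corrected boundary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MAC scheme is a standard discretisation of coupled free flow and porous-medium flow, and it is regarded as second order accurate. However, in a test with a polynomial solution, Strohbeck and Rybak measured orders between $1.80$ and $1.87$ for the free-flow pressure. We determine the true order of their scheme for smooth solutions on two adjacent squares with isotropic permeability. The Beavers--Joseph--Saffman condition is covered, and so is the Beavers--Joseph condition whenever the continuous solution is unique. On uniform grids, the squared discrete $L^2$ error of the pressure is $\Lambda h^4\ln(1/h)+O(h^4)$. The constant $\Lambda$ is an explicit positive definite quadratic form in second derivatives of the boundary data at two corners. If $\Lambda>0$, the maximum error is of first order only. For the test in question $\Lambda=\pi(\pi^2+12)/(\pi^2-4)^2$, which agrees with the published errors. On quasi-uniform tensor grids, the $L^2$ order is at least $3/2$, and this is sharp. Both losses come from the sampling of the Dirichlet data, and exact face fluxes do not remove them. A three-point sampling rule, which leaves the matrix unchanged, restores second order in $L^2$ on all quasi-uniform tensor grids.
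\end{abstract}

\section{Introduction}
Slow flow along a permeable bed, as in a cross-flow filter, is commonly modelled by the Stokes equations above the bed and by Darcy's law inside it. The two models exchange mass and normal force at a sharp interface. There, the tangential velocity obeys the slip law of Beavers and Joseph~\cite{BJ} or its simplification by Saffman~\cite{Saffman}. The marker-and-cell (MAC) scheme~\cite{HW} is popular for such problems, because it is locally conservative and its unknowns fit together at the interface.

The accuracy of the MAC scheme has been studied extensively. For the Stokes equations, first order estimates are given in~\cite{Nicolaides,HanWu}. Second order in discrete $L^2$ norms on non-uniform grids was obtained in~\cite{LiSun} under a hypothesis on the pressure and in~\cite{RuiLi} without it, see also~\cite{DYZ,Dong}. For Stokes--Darcy problems, first order was proved in~\cite{SOL,Boon}, and the second order theory was extended to the coupled case in~\cite{RuiSun}. As far as we know, these second order results are proved for zero velocity on the external boundary. This assumption tends to be seen as a convenience. For example, it is made for simplicity in the analysis of~\cite{Dong} and dropped in the experiments.

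In their work on preconditioners, Strohbeck and Rybak~\cite{SR} use a MAC scheme with half control volumes at the interface. They report second order for all primary variables on the basis of two tests with non-zero boundary data. In the second test, the order of the free-flow pressure exceeds $1.98$ on all grids. In the first test, whose solution is a polynomial, it stays between $1.80$ and $1.87$ down to $h=1/256$. Is the pressure second order accurate in this test, and what distinguishes the two tests?

In this paper, we show that it is not second order accurate, and we identify and remove the cause. The results hold for smooth, unique solutions on two adjacent squares and for sufficiently fine quasi-uniform tensor grids (assumptions (A1)--(A3) below).
\begin{enumerate}[(i)]
\item On uniform grids with pointwise boundary data, $\|p_h-p\|^2=\Lambda_\FF h^4\ln(1/h)+O(h^4)$, with $\Lambda_\FF$ given in~\eqref{eq:Lambda}. The Darcy velocity obeys a law of the same form, while the free-flow velocity and the Darcy pressure are second order accurate (Theorem~\ref{th:log}). If $\Lambda_\FF>0$, the pressure error in $L^q$, $2<q\le\infty$, has the exact order $1+2/q$ (Theorem~\ref{th:Lq}).
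\item On non-uniform grids, the $L^2$ order is at least $3/2$ (Theorem~\ref{th:upper}). It equals $3/2$ for the pressure if the grid widths oscillate along a wall segment where the normal velocity profile is curved (Theorem~\ref{th:rough}).
\item Suppose that the Dirichlet datum $g$ on a face with end points $a,b$ and midpoint $m$ is sampled as $2g(m)-(g(a)+g(b))/2$. Then all unknowns, the velocity gradient and the Darcy velocity are second order accurate in $L^2$, also on non-uniform grids (Theorem~\ref{th:upper}).
\end{enumerate}
Thus the known second order estimates do not extend to non-zero data with the usual sampling, but they do extend with the corrected one. The same is true for the Stokes equations alone (Remark~\ref{rem:stokes}).

Several tools are taken from earlier work. Comparison functions of the form $g-h^2g''/8$ were used in~\cite{WW,RuiLi}, and the weights in (iii) are those of a classical quadratic spline quasi-interpolant~\cite{LLM}. Corner singularities in error expansions are known for the five-point Laplacian~\cite{Hofmann}. The corner flows that appear here are due to Goodier~\cite{Goodier} and Taylor~\cite{Taylor}. The stability proofs use bilinear interpolants as in~\cite{HanWu,Boon}, a compactness argument in the spirit of~\cite{Schatz}, and conjugation with a weight as in~\cite{Agmon}.

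The remaining sections are organised in the following way. Section~\ref{sec:model} contains the model and the scheme. Section~\ref{sec:data} introduces the sampling rules and the corner flows. The error estimates are proved in section~\ref{sec:analysis} and compared with the computations of~\cite{SR} in section~\ref{sec:numerics}. Section~\ref{sec:conclusions} gives a summary and open questions.

\section{Model formulation}
\label{sec:model}
We use the geometry of the tests in~\cite{SR}, shifted down by one:
\[
\Omega_\FF=(0,1)^2,\qquad \Omega_\PM=(0,1)\times(-1,0),\qquad \Sigma=(0,1)\times\{0\}.
\]
The sides of the squares other than $\Sigma$ are called walls, and together they form the external boundary. The points $(0,\pm1)$ and $(1,\pm1)$ are the outer corners.

\subsection{Mathematical model}
Let $\mathbf v=(u,v)$ and $p$ be the free-flow velocity and pressure, and let $\phi$ be the Darcy pressure. The viscosity $\mu$, the permeability $k$ and the slip coefficient $\alpha$ are positive constants. With the stress $T=\mu(\nabla\mathbf v+\nabla\mathbf v^\top)-pI$, the model reads
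\begin{gather}
-\nabla\cdot T=(f^u,f^v),\quad \nabla\cdot\mathbf v=0\quad\text{in }\Omega_\FF,
\qquad -\frac k\mu\Delta\phi=f_\PM\quad\text{in }\Omega_\PM,\label{eq:pde}\\
v=-\frac k\mu\partial_y\phi,\qquad T_{22}=-\phi,\qquad
T_{12}=\beta u+\gamma\,\partial_x\phi\quad\text{on }\Sigma,\label{eq:ic}
\end{gather}
and $\mathbf v$ and $\phi$ are prescribed on the walls. Here $\beta=\mu\alpha/\sqrt k$. The Beavers--Joseph--Saffman condition corresponds to $\gamma=0$ and the Beavers--Joseph condition to $\gamma=\alpha\sqrt k$.

A weak solution has $u,v,\phi\in H^1$ and $p\in L^2$. For a test function $w\in H^1(\Omega_\FF)$ that vanishes on the walls, the last term in~\eqref{eq:ic} is defined through the identity
\begin{equation}\label{eq:jac}
\int_\Sigma w\,\partial_x\phi=\int_{\Omega_\FF}(\partial_xw\,\partial_y\phi^*-\partial_yw\,\partial_x\phi^*),
\qquad \phi^*(x,y)=\phi(x,-y).
\end{equation}
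We assume throughout:
\begin{enumerate}
\item[(A1)] The solution satisfies $u,v\in C^4(\overline\Omega_\FF)$, $p\in C^3(\overline\Omega_\FF)$ and $\phi\in C^4(\overline\Omega_\PM)$.
\item[(A2)] The problem with zero data has only the trivial weak solution.
\end{enumerate}
By the energy identity, Korn's inequality and~\eqref{eq:jac}, assumption (A2) always holds for $\gamma=0$. It holds for the Beavers--Joseph condition at least when $\alpha$ is small, cf.~\cite{Cao}.

\subsection{Discretisation}
Let $X$ and $Y$ be the node sets of two partitions of $[0,1]$, and let $Z$ be the node set of a partition of $[-1,0]$. The grids are $X\times Y$ and $X\times Z$. Our last standing assumption is:
\begin{enumerate}
\item[(A3)] All interval lengths lie in $[h/\varkappa,h]$ for a fixed $\varkappa\ge1$, and $h$ is sufficiently small.
\end{enumerate}
The grid is uniform if all lengths equal $h$. Constants $c,C>0$, those in $O(\cdot)$ and the threshold for $h$ may depend on $\varkappa$, the physical parameters, the solution and the sampling rule, but not on the grid.

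We write $X'$ for the set of midpoints, $\bar X'=X'\cup\{0,1\}$ and $X^\circ=X\setminus\{0,1\}$, and similarly for $Y$ and $Z$. The difference quotient $\delta$ of adjacent values maps functions on $X$ to functions on $X'$, and functions on $\bar X'$ to functions on $X$. Its denominator is the weight of the point at which it is evaluated. We denote weighted sums by $(\cdot,\cdot)$ and the corresponding norms by $\|\cdot\|$. Summation by parts reads
\begin{equation}\label{eq:sbp}
(\delta f,g)_{X'}+(f,\delta g)_X=f(1)g(1)-f(0)g(0).
\end{equation}

A grid vector $z=(z_u,z_v,z_p,z_\phi)$ has components on $X\times\bar Y'$, $\bar X'\times Y$, $X'\times Y'$ and $\bar X'\times\bar Z'$, respectively. As in~\cite{SR}, this includes values on the walls and on $\Sigma$. Two-dimensional sums use product weights and run over the sets without bars. Sums along the interface carry the subscript $\Sigma$. Continuous functions are evaluated at the points of the sum. We set $\nabla_h=(\delta_x,\delta_y)$, $\divh z=\delta_xz_u+\delta_yz_v$ and
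\[
T^h_{11}(z)=2\mu\delta_xz_u-z_p,\qquad T^h_{22}(z)=2\mu\delta_yz_v-z_p,\qquad
T^h_{12}(z)=\mu(\delta_yz_u+\delta_xz_v).
\]
The first two stresses live on $X'\times Y'$ and the third on $X\times Y$. The discrete solution $z_h=(u_h,v_h,p_h,\phi_h)$ satisfies
\begin{equation}\label{eq:scheme}
\begin{aligned}
-\delta_xT^h_{11}-\delta_yT^h_{12}&=f^u &&\text{on }X^\circ\times Y',\\
-\delta_xT^h_{12}-\delta_yT^h_{22}&=f^v &&\text{on }X'\times(Y\setminus\{1\}),\\
\divh z_h&=0 &&\text{on }X'\times Y',\\
-\tfrac k\mu(\delta_x\delta_x+\delta_y\delta_y)\phi_h&=f_\PM &&\text{on }X'\times Z',\\
v_h&=-\tfrac k\mu\delta_y\phi_h &&\text{on }X'\times\{0\},\\
T^h_{12}&=\beta u_h+\gamma\,\delta_x\phi_h &&\text{on }X^\circ\times\{0\},
\end{aligned}
\end{equation}
where $T^h_{22}:=-\phi_h$ on $X'\times\{0\}$. The row $y=0$ of the second equation is the momentum balance on a half control volume. On uniform grids, \eqref{eq:scheme} is the scheme of~\cite[section~2.2]{SR}, with the sign in the fifth equation taken from Darcy's law.

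Let $V_0$ be the space of grid vectors that vanish on the external boundary. For a discrete stress $S$ and $w\in V_0$, we put
\[
\cS(S,w)=(S_{11},\delta_xw_u)+(S_{22},\delta_yw_v)+(S_{12},\delta_yw_u+\delta_xw_v).
\]
If $S_{22}$ is also given on $X'\times\{0\}$, then~\eqref{eq:sbp} yields
\begin{equation}\label{eq:green}
\cS(S,w)=-(\delta_xS_{11}+\delta_yS_{12},w_u)-(\delta_xS_{12}+\delta_yS_{22},w_v)
-(S_{12},w_u)_\Sigma-(S_{22},w_v)_\Sigma .
\end{equation}
Therefore, \eqref{eq:scheme} is equivalent to $\cB(z_h,w)=F(w)$ for all $w\in V_0$, where
\begin{align*}
\cB(z,w)&=\cS(T^h(z),w)+(\divh z,w_p)+\tfrac k\mu(\nabla_hz_\phi,\nabla_hw_\phi)\\
&\quad+(\beta z_u+\gamma\,\delta_xz_\phi,w_u)_\Sigma-(z_\phi,w_v)_\Sigma+(z_v,w_\phi)_\Sigma,\\
F(w)&=(f^u,w_u)+(f^v,w_v)+(f_\PM,w_\phi).
\end{align*}

\section{Boundary data}
\label{sec:data}
It remains to fix the values of $z_h$ on the walls. We describe the possible choices in section~\ref{sec:rules} and the singular functions that they generate in section~\ref{sec:corner}.

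\subsection{Sampling rules}
\label{sec:rules}
Boundary values located at grid nodes, in particular all tangential velocities, are point values of the data. The other boundary values lie at face midpoints. They approximate a function $g$ along the wall, namely the normal velocity component in $\Omega_\FF$ and the pressure in $\Omega_\PM$. For a face with end points $a,b$, midpoint $m$ and length $l$, we consider rules of the form
\begin{equation}\label{eq:rule}
g_h(m)=g(m)+\vartheta\,\frac{l^2}{8}\,g''(m)+O(h^3)
\end{equation}
with a fixed $\vartheta\in\mathbb R$. Point values have $\vartheta=0$, exact face means have $\vartheta=1/3$, and the trapezoidal rule has $\vartheta=1$. We propose the \emph{corrected rule}
\begin{equation}\label{eq:R}
Rg(m)=2g(m)-\tfrac12\bigl(g(a)+g(b)\bigr),
\end{equation}
which has $\vartheta=-1$. It uses only the data on the face and changes only the right-hand side of the linear system. Hence, the matrices and preconditioners of~\cite{SR} remain the same.

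The reason for this choice is the following. For $g\in C^3[0,1]$, define $Rg$ on $\bar X'$ by~\eqref{eq:R} at the midpoints and by $Rg=g$ at $0$ and $1$. Taylor expansion gives $Rg(m)=g(x)+(m-x)g'(x)+O(h^3)$ for both $x=a$ and $x=b$. Consequently,
\begin{equation}\label{eq:taylor}
Rg=g+O(h^2)\ \text{on }\bar X',\qquad \delta Rg=g'+O(h^2)\ \text{on }X,\qquad
\delta g=g'+O(h^2)\ \text{on }X'.
\end{equation}
The second relation includes the two end points and needs no smoothness of the grid.

We therefore compare $z_h$ with
\[
\tilde z=(R_yu,\ R_xv,\ p,\ R_xR_y\phi),\qquad e=z_h-\tilde z .
\]
Note that $e_p=p_h-p$. On the external boundary,
\begin{equation}\label{eq:bv}
e=0\ \text{at nodes},\qquad e=\frac{1+\vartheta}{8}\,l^2g''(m)+O(h^3)\ \text{at face midpoints}.
\end{equation}

\subsection{Corner flows}
\label{sec:corner}
On a uniform grid, the leading term in~\eqref{eq:bv} is $\tau G$ with $\tau=(1+\vartheta)h^2/8$ and
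\begin{equation}\label{eq:G}
\begin{aligned}
(G_u,G_v)&=(\partial_y^2u,\,0), & G_\phi&=\partial_y^2\phi &&\text{on the vertical walls},\\
(G_u,G_v)&=(0,\,\partial_x^2v), & G_\phi&=\partial_x^2\phi &&\text{on the horizontal walls}.
\end{aligned}
\end{equation}
In general, $G$ jumps at the outer corners, however smooth the solution is.

Consider the quadrant $\xi=r\cos\psi>0$, $\zeta=r\sin\psi>0$. For $\nu_1,\nu_2\in\mathbb R$, let
\[
A=\frac{\nu_1+\nu_2}{\pi-2}-\frac{\nu_1-\nu_2}{\pi+2},\qquad
B=\frac{\nu_1+\nu_2}{\pi-2}+\frac{\nu_1-\nu_2}{\pi+2},\qquad
H=\frac{A\xi+B\zeta}{r^2},
\]
\begin{equation}\label{eq:cornerflow}
U=-A+B\psi+\xi H,\qquad V=\nu_2-A\psi+\zeta H,\qquad \Pi=2\mu H .
\end{equation}
The functions $\psi$ and $H$ are harmonic, so $\mu\Delta(U,V)=\nabla\Pi$. Since $H$ is homogeneous of degree $-1$, we also have $\partial_\xi U+\partial_\zeta V=-H+H=0$. The velocity equals $(\nu_1,0)$ for $\xi=0$ and $(0,\nu_2)$ for $\zeta=0$. Up to a constant velocity, \eqref{eq:cornerflow} is a sum of two scraping flows~\cite{Goodier,Taylor}. Integration gives
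\begin{gather}
\int_0^{\pi/2}(r\Pi)^2\,d\psi=\mu^2\bigl(\pi(A^2+B^2)+4AB\bigr)=2\mu^2Q(\nu_1,\nu_2),\label{eq:angular}\\
Q(\nu_1,\nu_2)=\frac{\pi+2}{(\pi-2)^2}(\nu_1+\nu_2)^2+\frac{\pi-2}{(\pi+2)^2}(\nu_1-\nu_2)^2 .\notag
\end{gather}

To each outer corner $\mathbf c$ we attach a function $W_{\mathbf c}$ with four components, whose values on the two adjacent walls are the limits of $G$ at $\mathbf c$. Let $\xi$ and $\zeta$ be the distances to the adjacent vertical and horizontal wall. We take
\begin{align*}
\mathbf c=(0,1):&\quad W_{\mathbf c}=(U,-V,\Pi,0), &(\nu_1,\nu_2)&=(\partial_y^2u,-\partial_x^2v)(\mathbf c),\\
\mathbf c=(1,1):&\quad W_{\mathbf c}=(-U,-V,\Pi,0), &(\nu_1,\nu_2)&=(-\partial_y^2u,-\partial_x^2v)(\mathbf c).
\end{align*}
At a lower corner, only the last component of $W_{\mathbf c}$ is non-zero. It is the harmonic function $\partial_x^2\phi(\mathbf c)+2j_{\mathbf c}\psi/\pi$ with $j_{\mathbf c}=(\partial_y^2\phi-\partial_x^2\phi)(\mathbf c)$.

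We denote the third and fourth component of $\sum_{\mathbf c}W_{\mathbf c}$ by $P$ and $\Phi$, and we define
\begin{equation}\label{eq:Lambda}
\Lambda_\FF=\frac{\mu^2}{32}\sum_{\text{upper corners}}Q(\nu_1,\nu_2),\qquad
\Lambda_\PM=\frac1{32\pi}\sum_{\text{lower corners}}j_{\mathbf c}^2 .
\end{equation}
These constants involve only tangential derivatives of the Dirichlet data, so they are known before the problem is solved.

\section{Error analysis}
\label{sec:analysis}
We now estimate $e$ from above and below. For a component $g\in\{z_u,z_v,z_\phi\}$, we write $a\sim b$ for horizontally or vertically adjacent points of its grid, and we set
\[
|g|_1^2=\sum_{a\sim b}|g(a)-g(b)|^2,\qquad N(z)^2=|z_u|_1^2+|z_v|_1^2+|z_\phi|_1^2 .
\]
By (A3), $|g|_1$ is equivalent to $\|\nabla Ig\|_{L^2}$, where $Ig$ is the continuous piecewise bilinear interpolant on the grid of $g$.

Let $d(x,y)=\min\{x,1-x\}$. For a cell $K$ of either square, let $D_K(z)$ be the largest of the numbers
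\[
|z_p(a)|,\qquad \frac{|g(a)|}{d(a)+h},\qquad \frac{|g(a)-g(b)|}{h}\quad(a\sim b),
\]
taken over the three components $g$ and over the points within distance $2h$ of the centre of $K$. We use the norms
\[
\tn z^2=\sum_Kh^2D_K(z)^2,\qquad \|\cB z\|_*=\sup_{0\ne w\in V_0}\frac{\cB(z,w)}{\tn w}.
\]
The norm $\tn z$ controls $N(z)$ and the discrete $L^2$ norms of all components. We say that a functional $L$ on $V_0$ is \emph{dominated by} numbers $m_K\ge0$ if
\[
|L(w)|\le C\sum_Kh^2m_KD_K(w)\qquad\text{for all }w\in V_0 .
\]

Three supplementary lemmas give the stability and consistency of the scheme. We then treat general grids (Theorems~\ref{th:upper},~\ref{th:rough}) and uniform grids (Theorems~\ref{th:log},~\ref{th:Lq}).

\begin{lemma}\label{lem:ineq}
Let $z,w\in V_0$ and $E(z)^2=2\|\delta_xz_u\|^2+2\|\delta_yz_v\|^2+\|\delta_yz_u+\delta_xz_v\|^2$.
\begin{enumerate}[(i)]
\item $\tn z\le C(N(z)+\|z_p\|)$. Each $g\in\{z_u,z_v,z_\phi\}$ satisfies $\|g\|_\Sigma\le C|g|_1$ and $(|g|,1)_\Sigma\le C\sum_Kh^2D_K(z)$.
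\item $|z_\phi|_1\le C\|\nabla_hz_\phi\|$ and $|z_u|_1+|z_v|_1\le CE(z)$.
\item $|(\delta_xz_\phi,w_u)_\Sigma|\le C|z_\phi|_1|w_u|_1$.
\item For each $q$ on $X'\times Y'$, there is $w=(w_u,w_v,0,0)\in V_0$ with $\divh w=q$ and $N(w)\le C\|q\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply Hardy's inequality $\sum_{n\ge1}(g_n/n)^2\le4\sum_{n\ge1}(g_n-g_{n-1})^2$, $g_0=0$, from both ends of each horizontal grid line. This gives $\sum_ah^2g(a)^2/(d(a)+h)^2\le C|g|_1^2$ and thus the first claim. For the other two, write each value on $\Sigma$ as a sum of vertical differences, starting at the opposite wall.

(ii) The only non-zero differences of $z_\phi$ missing from $\|\nabla_hz_\phi\|$ are those along $\Sigma$. Each is a sum of two vertical differences and one horizontal difference in the next row. This proves the first bound.

Let $\epsilon_1=\delta_xz_u$ on $X'\times\bar Y'$, $\epsilon_2=\delta_yz_v$ on $\bar X'\times Y'$ and $\epsilon_3=\delta_yz_u+\delta_xz_v$ on $X\times Y$. All their values vanish or occur in $E(z)$, except for $\epsilon_1(\cdot,0)$. We evaluate the identity
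\[
\delta_y\delta_y\epsilon_1+\delta_x\delta_x\epsilon_2=\delta_x\delta_y\epsilon_3
\]
in the lowest row of cells. It expresses $\epsilon_1(x,0)$ through nearby values of the former kind, with bounded coefficients.

The derivatives $\partial_xIz_u$ and $\partial_yIz_v$ are convex combinations of nearby values of $\epsilon_1$ and $\epsilon_2$. On the rectangle of the grid $\bar X'\times\bar Y'$ that contains the node $(x_i,y_j)$, we have
\[
\partial_yIz_u+\partial_xIz_v=\epsilon_3(x_i,y_j)+(x-x_i)\,\delta_y\epsilon_1(x_{i\pm1/2},y_j)
+(y-y_j)\,\delta_x\epsilon_2(x_i,y_{j\pm1/2}),
\]
with the signs of $x-x_i$ and $y-y_j$. Hence, the symmetric gradient of $(Iz_u,Iz_v)$ has $L^2$ norm at most $CE(z)$. This field vanishes on the walls, so Korn's inequality gives the second bound.

(iii) On the interval of $\bar X'$ that contains $x_i$, we have $\partial_xIz_\phi(\cdot,0)=\delta_xz_\phi(x_i,0)$. There, $|Iw_u-w_u(x_i,0)|$ is bounded by the adjacent differences of $w_u$. Thus, the sum differs from $\int_\Sigma Iw_u\,\partial_xIz_\phi$ by at most $C|z_\phi|_1|w_u|_1$. The integral is bounded by means of~\eqref{eq:jac}.

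(iv) Regard $q$ as piecewise constant. The divergence has a bounded right inverse from the $L^2$ functions of zero mean to $H^1_0(\Omega_\FF)^2$~\cite{GR}. Adding a multiple of a fixed field with non-zero flux through $\Sigma$, we obtain $\mathbf w$ that vanishes on the walls and satisfies $\nabla\cdot\mathbf w=q$, $\|\mathbf w\|_{H^1}\le C\|q\|$. Let $w_u,w_v$ be the face means of its normal components, and copy $w_u$ to $\Sigma$ from the row above. Then $\divh w=q$. Every non-zero difference of adjacent values is a difference of two face means of one component of $\mathbf w$ in a patch of at most four cells. The scaled trace and Poincar\'e inequalities bound it by $C\|\nabla\mathbf w\|_{L^2(\text{patch})}$.
\end{proof}

\begin{lemma}\label{lem:stab}
All $z\in V_0$ satisfy $\tn z\le C\|\cB z\|_*$. In particular, $z_h$ exists and is unique.
\end{lemma}
\begin{proof}
For $M\ge1$ and $w=(z_u,z_v,z_p,Mz_\phi)$, we have
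\[
\cB(z,w)=\mu E(z)^2+\beta\|z_u\|_\Sigma^2+M\tfrac k\mu\|\nabla_hz_\phi\|^2
+\gamma(\delta_xz_\phi,z_u)_\Sigma+(M-1)(z_v,z_\phi)_\Sigma .
\]
By Lemma~\ref{lem:ineq}(ii),~(iii), we can fix $M$ such that the first four terms sum to at least $cN(z)^2$. Testing with the vector of Lemma~\ref{lem:ineq}(iv) for $q=z_p$ gives $\|z_p\|\le C(\|\cB z\|_*+N(z))$. With Lemma~\ref{lem:ineq}(i), we obtain
\begin{equation}\label{eq:garding}
\tn z\le C\bigl(\|\cB z\|_*+(M-1)\|z_\phi\|_\Sigma\bigr).
\end{equation}
If $\gamma=0$, we may take $M=1$, and the proof is complete.

Otherwise, suppose that there are grids with $h\to0$ and $z\in V_0$ with $\tn z=1$ and $\|\cB z\|_*\to0$. Along a subsequence, $Iz_u$, $Iz_v$ and $Iz_\phi$ converge weakly in $H^1$ and strongly in $L^2(\Sigma)$. The pressure $z_p$ and the difference quotients, regarded as piecewise constant functions, converge weakly in $L^2$. By~\eqref{eq:sbp}, the limits of the quotients are the derivatives of the limits.

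Let $w$ consist of the grid values of smooth functions that vanish near the external boundary. Since $(\delta_xz_\phi,w_u)_\Sigma=-(z_\phi,\delta_xw_u)_\Sigma$, we can pass to the limit in every term of $\cB(z,w)$. By density and~\eqref{eq:jac}, the limit is a weak solution with zero data, and it vanishes by (A2). Hence $\|z_\phi\|_\Sigma\to0$, which contradicts~\eqref{eq:garding}.
\end{proof}

\begin{lemma}\label{lem:cons}
The values of $\tilde z$, and the first difference quotients of $\tilde z_u,\tilde z_v,\tilde z_\phi$, agree with the exact values and derivatives up to $O(h^2)$. Moreover, $\divh e=O(h^2)$, and $\cB(e,\cdot)$ is dominated by $h^2$.
\end{lemma}
\begin{proof}
The operator $R$ is bounded in the maximum norm, and operators in different directions commute. Therefore, the first claim and the bound on $\divh e$ follow from~\eqref{eq:taylor}.

Take $S_{11}=R_xT_{11}$, $S_{22}=R_yT_{22}$ and $S_{12}=T_{12}$ in~\eqref{eq:green}, and apply~\eqref{eq:sbp} to the exact Darcy flux. By~\eqref{eq:pde}, \eqref{eq:ic} and~\eqref{eq:taylor}, the expression
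\[
\cS(S,w)+\tfrac k\mu(\nabla\phi,\nabla_hw_\phi)+(\beta u+\gamma\,\partial_x\phi,w_u)_\Sigma-(\phi,w_v)_\Sigma+(v,w_\phi)_\Sigma
\]
equals $F(w)$ up to a functional dominated by $h^2$. By the first claim and Lemma~\ref{lem:ineq}(i), it also equals $\cB(\tilde z,w)$ up to such a functional.
\end{proof}

\begin{theorem}\label{th:upper}
Assume \textup{(A1)--(A3)}, and let
\[
\mathcal E_h=\|p_h-p\|+\sum_{g\in\{u,v,\phi\}}\bigl(\|g_h-g\|+\|\nabla_hg_h-\nabla g\|\bigr).
\]
Every rule~\eqref{eq:rule} gives $\mathcal E_h+\tn e\le Ch^{3/2}$. The corrected rule~\eqref{eq:R} gives $\mathcal E_h+\tn e\le Ch^2$.
\end{theorem}
\begin{proof}
Write $e=e^b+e^0$, where $e^0\in V_0$ and $e^b$ is supported on the external boundary. By~\eqref{eq:bv}, we have $D_K(e^b)=O(h)$ on $O(1/h)$ cells and $D_K(e^b)=0$ on the others. Thus $\tn{e^b}\le Ch^{3/2}$. For the corrected rule, $e^b=0$.

A vector supported on the external boundary does not enter the interface sums, so $\cB(e^b,\cdot)$ is dominated by $D_K(e^b)$. Lemmas~\ref{lem:stab} and~\ref{lem:cons} yield $\tn{e^0}\le C(h^2+\tn{e^b})$ and $\mathcal E_h\le C(h^2+\tn e)$.
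\end{proof}

The next theorem shows that the order $3/2$ is attained by the pressure itself.

\begin{theorem}\label{th:rough}
Assume \textup{(A1)--(A3)} and $\vartheta\ne-1$. Let $J$ be a closed segment in the interior of a wall of $\Omega_\FF$, and let the normal velocity $g$ satisfy $g''\ne0$ everywhere on $J$. Suppose that
\begin{equation}\label{eq:rough}
\sum_{\text{nodes in }J}(l^+-l^-)^2\ge c_0h
\end{equation}
for a fixed $c_0>0$, where $l^\pm$ are the lengths of the two wall faces at the node. Then, for sufficiently small $h$,
\[
ch^{3/2}\le\|p_h-p\|\le Ch^{3/2}.
\]
\end{theorem}
\begin{proof}
The upper bound is part of Theorem~\ref{th:upper}. The argument below is local and symmetric in $x$ and $y$, so we take $J$ on the top wall and identify it with an interval.

Fix a Lipschitz function $\eta_1$ with values in $[0,1]$ and compact support in $(0,1)$ that equals one near $J$. For $0<\lambda<1/4$, let $\eta_2(t)$ equal $1$ for $t\le\lambda^2$, $\ln(t/\lambda)/\ln\lambda$ for $\lambda^2\le t\le\lambda$, and $0$ for $t\ge\lambda$. Put $\eta=\eta_1(x)\eta_2(1-y)$. Let $\|\cdot\|_\eta$ be the discrete $L^2$ norm over the cells on which $\eta\equiv1$. In this proof, constants are independent of $\lambda$, and $h$ is small in terms of $\lambda$.

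\emph{Step 1: a lower bound for $\delta_xe_u$.} For $y\in Y$, let
\[
\sigma(y)=\sum_{x_i\in J}|e_v(x_{i+1/2},y)-e_v(x_{i-1/2},y)|^2 .
\]
By~\eqref{eq:bv}, the differences in the row $y=1$ are $\frac{1+\vartheta}8\bigl((l^+)^2-(l^-)^2\bigr)g''(x_i)+O(h^3)$. Hence, \eqref{eq:rough} gives $\sigma(1)\ge ch^3$. On the other hand, $\sum_y\sigma(y)\le|e_v|_1^2\le Ch^3$. Thus, some row $y^*\ge1-\lambda^2$ has $\sigma(y^*)\le Ch^4/\lambda^2$.

From one row to the next, a horizontal difference changes by the difference of two vertical differences. Summing the changes of $\sigma$ and using the Cauchy--Schwarz inequality, we get
\[
\sigma(1)-\sigma(y^*)\le C|e_v|_1\|\delta_ye_v\|_\eta\le Ch^{3/2}\|\delta_ye_v\|_\eta .
\]
Since $\divh e=O(h^2)$, it follows that
\begin{equation}\label{eq:step1}
\|\delta_xe_u\|_\eta^2\ge ch^3 .
\end{equation}

\emph{Step 2: the tangential momentum balance.} We have $e_u=0$ on the top wall, so $w_u=\eta e_u$ vanishes on all of $\partial\Omega_\FF$. Two summations by parts give $(\delta_xe_v,\delta_yw_u)=(\delta_ye_v,\delta_xw_u)$. Lemma~\ref{lem:cons} with $w=(w_u,0,0,0)$ therefore yields
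\begin{equation}\label{eq:step2}
\mu(\nabla_he_u,\nabla_hw_u)=(e_p,\delta_xw_u)+O(h^2)\,|w_u|_1 .
\end{equation}
For $a\sim b$, we write
\[
w_u(a)-w_u(b)=\frac{\eta(a)+\eta(b)}2\bigl(e_u(a)-e_u(b)\bigr)+\bigl(\eta(a)-\eta(b)\bigr)\frac{e_u(a)+e_u(b)}2 ,
\]
and we denote the sum of the squares of the last terms by $\Gamma^2$.

At depth $t=1-y$, we have $e_u(x_i,y)^2\le C(t/h)s_i$, where $s_i$ is the sum of the squared vertical differences of $e_u$ in column $i$. Horizontal differences of $\eta$ are $O(h)$ and occur only for $t\le\lambda$. Vertical differences of $\eta$ are $O(h/(t|\ln\lambda|))$ and occur only for $\lambda^2/2\le t\le2\lambda$. Summation over the rows and $\sum_is_i\le Ch^3$ give
\[
\Gamma^2\le C\bigl(\lambda^2+|\ln\lambda|^{-1}\bigr)h^3 .
\]
In particular, $|w_u|_1\le Ch^{3/2}$. By~\eqref{eq:step1}, the left-hand side of~\eqref{eq:step2} is at least
\[
\mu\|\delta_xe_u\|_\eta^2-C|e_u|_1\Gamma\ge\bigl(c-C|\ln\lambda|^{-1/2}\bigr)h^3 .
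\]
The right-hand side is at most $C(\|e_p\|+h^2)h^{3/2}$. The claim follows by fixing a small $\lambda$.
\end{proof}

Condition~\eqref{eq:rough} holds, for example, if the face lengths alternate between $h$ and $h/2$.

For uniform grids, we need a weighted form of Lemma~\ref{lem:stab}. Let $\rho$ be the distance to the nearest outer corner, and let
\[
\omega=\bigl(\max\{1,\min\{\rho/h,\,1/(2\rho)\}\}\bigr)^{\varepsilon}.
\]
Values at the centre of a cell $K$ are denoted by $\rho_K$ and $\omega_K$.

\begin{lemma}\label{lem:weight}
There is $\varepsilon\in(0,1/2]$, independent of $h$, with the following property. If $z\in V_0$ and $\cB(z,\cdot)$ is dominated by $m_K$, then
\[
\sum_Kh^2\omega_K^2D_K(z)^2\le C\sum_Kh^2\omega_K^2m_K^2 .
\]
\end{lemma}
\begin{proof}
We have $|\nabla\ln\omega|\le2\varepsilon/(\rho+h)$ and $\rho\ge d$. Hence, for $a$ within distance $2h$ of the centre of $K$,
\[
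\omega(a)^{\pm1}=\omega_K^{\pm1}\Bigl(1+O\Bigl(\frac{\varepsilon h}{d(a)+h}\Bigr)\Bigr).
\]
Near $K$, the difference quotients and pressure values of $\omega^{\pm1}w$ thus equal those of $\omega_K^{\pm1}w$ up to $O(\varepsilon)\omega_K^{\pm1}D_K(w)$. In particular, $D_K(\omega^{\pm1}w)\le C\omega_K^{\pm1}D_K(w)$. Since $\omega=1$ on $\Sigma$, the interface sums are not affected by the weight. For $\hat z=\omega z$, we obtain
\[
|\cB(\hat z,w)-\cB(\omega^{-1}\hat z,\omega w)|\le C\varepsilon\tn{\hat z}\,\tn w .
\]
Lemma~\ref{lem:stab} now gives $\tn{\hat z}\le C(\sum_Kh^2\omega_K^2m_K^2)^{1/2}+C\varepsilon\tn{\hat z}$. The last term is absorbed for small~$\varepsilon$.
\end{proof}

\begin{theorem}\label{th:log}
Assume \textup{(A1)--(A3)}, let the grid be uniform, and put $\tau=(1+\vartheta)h^2/8$. For every rule~\eqref{eq:rule},
\begin{gather}
\|u_h-u\|+\|v_h-v\|+\|\phi_h-\phi\|+\|p_h-p-\tau P\|\le Ch^2,\label{eq:second}\\
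\|p_h-p\|^2=(1+\vartheta)^2\Lambda_\FF\,h^4\ln(1/h)+O(h^4),\label{eq:logp}\\
\|\nabla_h\phi_h-\nabla\phi\|^2=(1+\vartheta)^2\Lambda_\PM\,h^4\ln(1/h)+O(h^4).\label{eq:logd}
\end{gather}
\end{theorem}
\begin{proof}
\emph{Step 1: splitting of the error.} The boundary function $G-\sum_{\mathbf c}W_{\mathbf c}$ is Lipschitz on each wall and continuous at the outer corners. It therefore has a Lipschitz extension $W_0$, whose free-flow pressure component we set to zero. Let $W$ consist of the grid values of $W_0+\sum_{\mathbf c}W_{\mathbf c}$. At the point $\mathbf c$ itself, we replace $W_{\mathbf c}$ and its stress by zero. Write
\[
e=\tau W+e^b+e^0,
\]
where $e^0\in V_0$ and $e^b$ is supported on the external boundary.

By~\eqref{eq:bv} and~\eqref{eq:G}, we have $e^b=O(h^2)$ at the four outer corners and the two ends of $\Sigma$, and $e^b=O(h^3)$ elsewhere. Let $\tilde\rho\le\rho$ be the distance to these six points, and put
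\[
m_K=h^2\bigl(1+h\tilde\rho_K^{-2}\bigr).
\]
Then $D_K(e^b)\le Cm_K$, so $\cB(e^b,\cdot)$ is dominated by $m_K$.

\emph{Step 2: the remainder.} We claim that $\cB(\tau W,\cdot)$ is also dominated by $m_K$. The contribution of $W_0$ to $\cB(W,\cdot)$ is dominated by $1$. The same is true for all interface sums, by Lemma~\ref{lem:ineq}(i).

Let $\mathbf c$ be an upper corner, $r$ the distance to $\mathbf c$, and $S$ the exact stress of $W_{\mathbf c}$. The derivatives of order $n$ of the velocity are $O(r^{-n})$ up to the walls, and $W_{\mathbf c}$ solves the homogeneous Stokes equations. At all points other than $\mathbf c$, we therefore have
\begin{gather*}
T^h(W_{\mathbf c})-S=O(hr^{-2}),\qquad \divh W_{\mathbf c}=O(hr^{-2}),\\
\delta_xS_{11}+\delta_yS_{12}=O(hr^{-3}),\qquad \delta_xS_{12}+\delta_yS_{22}=O(hr^{-3}).
\end{gather*}
For $r\ge4h$, this follows by Taylor expansion. For $r<4h$, it holds because the velocity values are bounded and the stress values are $O(1/h)$. The node $\mathbf c$ does not contribute to $\cS(\cdot,w)$ for $w\in V_0$.

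We apply~\eqref{eq:green} to $\cS(S,w)$. Since $d+h\le3r$, the values of $w_u/r$ and $w_v/r$ near $K$ are bounded by $CD_K(w)$. Hence, $\cB(W_{\mathbf c},\cdot)$ is dominated by $1+h\rho_K^{-2}$. At a lower corner, the same argument applies with the gradient of the harmonic function in place of $S$ and with~\eqref{eq:sbp} in place of~\eqref{eq:green}. This proves the claim.

With Lemma~\ref{lem:cons}, it follows that $\cB(e^0,\cdot)$ is dominated by $m_K$. We have $\omega_K\le C\rho_K^{-\varepsilon}$ and $\omega_K\le C(\tilde\rho_K/h)^\varepsilon$, because $\tilde\rho=\rho$ wherever $\omega>1$. Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:rem}
\sum_Kh^2\omega_K^2\bigl(D_K(e^0)^2+m_K^2\bigr)
\le Ch^4\sum_K\Bigl(h^2\rho_K^{-2\varepsilon}+(h/\tilde\rho_K)^{4-2\varepsilon}\Bigr)\le Ch^4 .
\end{equation}
Since $\omega\ge1$ and $W_u,W_v,W_\phi$ are bounded, this proves~\eqref{eq:second}.

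\emph{Step 3: the leading terms.} Lemma~\ref{lem:cons} and the estimates above show that
\[
p_h-p=\tau P+e^0_p,\qquad \nabla_h\phi_h-\nabla\phi=\tau\nabla\Phi+O\bigl(D_K(e^0)+m_K\bigr),
\]
the latter on the faces of $K$. We have $|P|\le C/\rho$, $|\nabla\Phi|\le C/\rho$ and
\[
\sum_Kh^2(\rho_K\omega_K)^{-2}\le C\sum_Kh^2\rho_K^{-2}\bigl((h/\rho_K)^{2\varepsilon}+\rho_K^{2\varepsilon}\bigr)\le C .
\]
By~\eqref{eq:rem} and the Cauchy--Schwarz inequality, the mixed terms in both squared errors are $O(h^4)$. So are the squares of the remainders.

It remains to compute $\|P\|^2$ and $\|\nabla\Phi\|^2$. Products of terms from different corners are $O(1/\rho)$ and contribute $O(1)$. The square of a single term is $O(r^{-2})$, and its gradient is $O(r^{-3})$. Replacing its sum by the integral over $r>h$ thus costs $O(1+\sum_Kh^3\rho_K^{-3})=O(1)$. By~\eqref{eq:angular},
\begin{equation}\label{eq:riemann}
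\sum_{\rho_K\le Mh}h^2P_K^2=64\Lambda_\FF\ln M+O(1)\qquad\text{uniformly for }2\le M\le\frac1{2h}.
\end{equation}
The cells with $\rho_K>1/2$ contribute $O(1)$, and~\eqref{eq:logp} follows. At a lower corner, the angular integral of the squared gradient times $r^2$ equals $2j_{\mathbf c}^2/\pi$. Hence $\|\nabla\Phi\|^2=64\Lambda_\PM\ln(1/h)+O(1)$, which gives~\eqref{eq:logd}.
\end{proof}

The errors in Tab.~\ref{tab:1} follow the law~\eqref{eq:logp} closely. Compared with point values, exact face means multiply the leading term of the pressure error by $4/3$, and the trapezoidal rule doubles it.

\begin{theorem}\label{th:Lq}
Under the assumptions of Theorem~\ref{th:log}, the discrete $L^q$ norms satisfy
\[
\|p_h-p\|_q\le C_qh^2\quad(1\le q<2),\qquad \|p_h-p\|_q\le C_qh^{1+2/q}\quad(2<q\le\infty).
\]
If $\vartheta\ne-1$ and $\Lambda_\FF>0$, then also $\|p_h-p\|_q\ge c_qh^{1+2/q}$ for $2<q\le\infty$.
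\end{theorem}
\begin{proof}
We use $p_h-p=\tau P+e^0_p$ with $|P|\le C/\rho$ and $\|e^0_p\|\le Ch^2$. For $q<2$, we have $\|P\|_q\le C_q$ and $\|e_p^0\|_q\le\|e_p^0\|$. For $q>2$, we have $\|P\|_q\le C_qh^{2/q-1}$ and $\|e^0_p\|_q\le h^{2/q-1}\|e^0_p\|$. This gives the upper bounds.

By~\eqref{eq:riemann}, we can fix $M$ so large that the $L^2$ norm of $p_h-p$ over the cells with $\rho_K\le Mh$ is at least $h^2$. These cells have total area $O(h^2)$, and H\"older's inequality gives the lower bound.
\end{proof}

\begin{remark}\label{rem:stokes}
The interface plays no part in either loss. Consider the Stokes equations alone, with the velocity prescribed on all four sides. Impose the discrete mass balance up to an additive constant, and measure pressures modulo constants. The additive constant is the sampled net flux, which is $O(h^2)$. Restrict $V_0$, and $q$ in Lemma~\ref{lem:ineq}(iv), to pressures of zero mean. Then Lemmas~\ref{lem:ineq}--\ref{lem:cons} and Theorems~\ref{th:upper},~\ref{th:rough} hold with the same proofs, once the interface and Darcy terms are deleted. On uniform grids, use Steps~1 and~2 of the proof of Theorem~\ref{th:log} with Lemma~\ref{lem:stab} in place of Lemma~\ref{lem:weight}. Since the mean of $P$ is bounded, \eqref{eq:riemann} gives
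\[
\|p_h-p\|=|1+\vartheta|\,h^2\sqrt{\Lambda_\FF\ln(1/h)}+O(h^2),
\]
where the sum in $\Lambda_\FF$ now runs over four corners.
\end{remark}

\section{Numerical study}
\label{sec:numerics}
We compare the theory with the pressure errors $\varepsilon_p$ published in~\cite{SR} for the Beavers--Joseph--Saffman condition. No new computations were made. The sampling rule and the quadrature in the error norm are not specified in~\cite{SR}. We read them as point values ($\vartheta=0$) and the midpoint rule. It is convenient to put
\[
\Lambda_*=\tfrac12Q(1,0)=\frac{\pi(\pi^2+12)}{(\pi^2-4)^2}=1.99422\ldots
\]

\begin{test}\label{test:1}
In the first test of~\cite{SR}, which is taken from~\cite{SOL}, all parameters equal one. In our coordinates,
\[
u=y^2+xy+3x-1,\qquad v=x(x-1)-\tfrac12y^2-3y-2 .
\]
Thus $\partial_y^2u=\partial_x^2v=2$, and $\Lambda_\FF=(Q(2,-2)+Q(-2,-2))/32=\Lambda_*$.
\end{test}

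Theorem~\ref{th:log} predicts that $h^{-4}\varepsilon_p^2$ is unbounded and that it differs from $\Lambda_*\ln(1/h)$ by a bounded amount. Both features are visible in Tab.~\ref{tab:1}, which contains no fitted parameter. Between the two finest grids, the slope of $h^{-4}\varepsilon_p^2$ with respect to $\ln(1/h)$ is $1.996$, compared with $\Lambda_*=1.994$.

\begin{table}[!ht]
\centering
\caption{Published pressure errors in Test~\ref{test:1} and the law~\eqref{eq:logp}}
\label{tab:1}
\small
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$1/h$ & 8 & 16 & 32 & 64 & 128 & 256\\
\hline\hline
$\varepsilon_p$ & 3.2984e-2 & 9.4550e-3 & 2.6292e-3 & 7.1738e-4 & 1.9318e-4 & 5.1522e-5\\
\hline
$h^{-4}\varepsilon_p^2$ & 4.456 & 5.859 & 7.248 & 8.634 & 10.018 & 11.401\\
\hline
$\Lambda_*\ln(1/h)$ & 4.147 & 5.529 & 6.911 & 8.294 & 9.676 & 11.058\\
\hline
Difference & 0.309 & 0.330 & 0.337 & 0.340 & 0.342 & 0.343\\
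\hline
\end{tabular}
\end{table}

\begin{test}\label{test:2}
In the second test of~\cite{SR}, we have $u=\cos(\pi x)\sin(\pi y)$ and $v=-\sin(\pi x)\cos(\pi y)$ in our coordinates. Both $\partial_y^2u$ and $\partial_x^2v$ vanish at the upper corners, so $\Lambda_\FF=0$.
\end{test}

In this case Theorem~\ref{th:log} gives second order, as seen in Tab.~\ref{tab:2}. The two tests behave differently because of the boundary data at two points.

\begin{table}[!ht]
\centering
\caption{Published pressure errors in Test~\ref{test:2} for $\alpha=1$, $\mu=10^{-3}$ and $k=10^{-2}$}
\label{tab:2}
\small
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$1/h$ & 8 & 16 & 32 & 64 & 128 & 256\\
\hline\hline
$\varepsilon_p$ & 1.3732e-4 & 3.4712e-5 & 8.6965e-6 & 2.1740e-6 & 5.4331e-7 & 1.3579e-7\\
\hline
$10^3h^{-2}\varepsilon_p$ & 8.788 & 8.886 & 8.905 & 8.905 & 8.902 & 8.899\\
\hline
\end{tabular}
\end{table}

The loss is not limited to manufactured solutions. Consider the channel flow of Beavers and Joseph~\cite{BJ} with prescribed inflow and outflow. Here $v=0$, $p=\phi=-x$, and $u$ is the parabola with $\mu u''=-1$, $u(1)=0$ and $\mu u'(0)=\beta u(0)-\gamma$. We obtain $\Lambda_\FF=\Lambda_*/8$. Under (A2), every rule with $\vartheta\ne-1$ therefore has a pressure error of exact order $h^2\sqrt{\ln(1/h)}$ on uniform grids. The order is $h^{3/2}$ if the cell heights alternate between $h$ and $h/2$. With the corrected rule, all residuals in Lemma~\ref{lem:cons} vanish for this flow, and the discrete pressure is exact.

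\section{Conclusions}
\label{sec:conclusions}
We determined the convergence order of the MAC scheme of~\cite{SR} for smooth, unique solutions with non-zero Dirichlet data. With the usual sampling rules, the $L^2$ error of the free-flow pressure is of order $h^2\sqrt{\ln(1/h)}$ on uniform grids, unless $\Lambda_\FF=0$. The leading constant is explicit and accounts for the published errors. On quasi-uniform grids, the order can drop to $3/2$, but not further.

Among the rules~\eqref{eq:rule}, only $\vartheta=-1$ gives second order for all smooth solutions. The three-point rule~\eqref{eq:R} achieves this on all quasi-uniform tensor grids without changing the matrix. The scheme stays conservative in each cell, although the flux through a wall face is exact only up to $O(h^3)$, as for point values.

Our constants depend on the physical parameters, and assumption (A1) excludes solutions that are themselves singular at the corners or at the ends of the interface. Such solutions, three-dimensional problems, and the maximum norm accuracy of the corrected scheme remain to be studied.

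\end{document}
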